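# The Price of a Well-Separated Reference: Sharp Error Floors for Distribution Matching in a Latent Class Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution Matching (DM) learns a representation by aligning augmented views while matching a reference distribution with well-separated parts. The reference is fixed before the class proportions are known, and we determine what this costs. We study population minimizers over unrestricted encoders in a latent class model, with a reference supported on $N$ points and a matching weight large enough to enforce exact matching. Let $\kappa>1$ bound twice the squared ratio of the radius of the reference to its separation. For any fixed number $K\ge2$ of classes, the smallest worst-case classification error among such references is of exact order $N^{-\lfloor\kappa\rfloor-1}$. For the orthonormal centers used by DM, the smallest worst-case error over all mixture weights is of order $K^2/N^2$, uniformly in $2\le K\le N$. Weights proportional to $1,2,\dots,N$ attain this rate for all $K$ at once, whereas uniform weights have worst-case error of order $K/N$. The guarantee for these triangular weights extends to approximate minimizers and to parts of small positive width, without any identifiability assumption on the transport plan.

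# 1 Introduction

Labels are expensive and unlabeled data are plentiful. Self-supervised transfer learning exploits this imbalance: an encoder is trained to give similar outputs on two augmented views of the same input, and a simple classifier is then fitted to those outputs. A constant encoder aligns views perfectly, so a second term is needed to prevent collapse.

Jiao et al. (2025) proposed Distribution Matching (DM) for this purpose. They place $N$ small, well-separated parts on a sphere, give them weights $\alpha_1,\dots,\alpha_N$, and penalize the Mallows' distance between the representation distribution and this reference. Each part is meant to collect inputs with a common meaning. Their theory takes one part per class, and their experiments obtain better accuracy with more parts than classes.

Without labels, however, the weights cannot be tuned to the class proportions. Once matching is enforced, some classes must be spread over several parts, and some parts may be shared by several classes. The alignment term decides where the sharing happens, and it does not aim to keep the sharing small. This raises a design question: **how accurate can DM be with a well-separated reference chosen in advance, and which reference is best?**

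## 1.1 Contributions

We answer this question up to constant factors in a latent class model, for unrestricted encoders and a matching weight above an explicit threshold (Assumptions 1 and 2). The first two results concern references whose parts are points.

- **An exact exponent for general centers.** If the spread ratio of the reference, defined in (2), is at most $\kappa$, then some two-class problem forces every minimizer to have error $\gtrsim N^{-\lfloor\kappa\rfloor-1}$. A tree-structured reference attains this order for every fixed $K$ and $\kappa>1$ (Theorem 1). The optimal exponent therefore jumps at integer values of $\kappa$.
- **Optimal weights for the centers of DM.** For orthonormal centers, no choice of weights has worst-case error below order $K^2/N^2$. The triangular weights $\alpha_i\propto i$ attain this order without knowledge of $K$. Uniform weights give only $K/N$ (Theorem 2).
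- **Stability and labels.** For triangular weights we bound the error of any encoder by its excess loss, allowing parts of positive width (Theorem 3). We also bound the cost of fitting the classifier to a population minimizer from finitely many labels (Theorem 4).

## 1.2 Related works

The population theorem of Jiao et al. (2025) takes $N=K$ and assumes that an optimal transport plan sends positive mass from each class to its own part. The revised version (Jiao et al., 2026a) assumes that the mass sent to the wrong parts is at most a constant times the matching distance. It treats $N>K$ conditionally, through latent fine labels, and recommends uniform weights in the absence of prior information. The flow-based variant of Jiao et al. (2026b) is analyzed under the same leakage assumption. At exact matching, that assumption says that no part is shared. We quantify the sharing when it is not assumed away, so our lower bounds do not contradict these conditional results.

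Assran et al. (2023) showed that uniform cluster priors harm pretraining on imbalanced data, and proposed power-law priors suited to such data. Our weights are chosen to work for all class proportions. Balestriero and LeCun (2025) and Nicollier et al. (2026) select Gaussian and spherical targets through downstream estimation criteria. Xu (2026) and Chen (2026) construct instances on which every optimum of a Gaussian-regularized objective retains nuisance or loses a task. We are not aware of an earlier minimax rate, over a family of references, for the error of the minimizers.

The data model follows Arora et al. (2019), with an added retain-or-resample step such as the one in Chen (2026). Fixing bag sizes before machine speeds are known is speed-robust scheduling, where geometric sizes are optimal for divisible jobs (Eberle et al., 2020; Minařík and Sgall, 2024). There the assignment is chosen to fit well, while here it is chosen by the alignment loss. For orthonormal centers, our finite problem (3) is a weighted quadratic analogue of minimum-entropy coupling (Kovačević et al., 2015; Cicalese et al., 2019).

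# 2 Methodology

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal W$ is the Mallows' (1-Wasserstein) distance with Euclidean cost. We write $N$ for the number of parts, called $K'$ by Jiao et al. (2025). An encoder is any measurable map into the unit sphere of $\mathbb R^{d^*}$, where $d^*\ge N$.

## 2.1 Data and Augmentations

**Assumption 1.** Source and target inputs have the same distribution. The label $Y$ takes at most $K$ values, with probabilities $p_k>0$. The conditional distributions $\mathbb P_k$ of the input $X$ are atomless and concentrated on disjoint sets. For a fixed $\gamma\in(0,1]$, the two views of an input of class $k$ are independent draws from $\mathbb P_k$ with probability $\gamma$, and otherwise are two copies of one draw from $\mathbb P_k$.

For example, let the classes be uniform on concentric circles. Let the augmentation be the identity with probability $\sqrt{1-\gamma}$ and a uniform rotation otherwise. This realizes any $p$ and $\gamma$. In the terminology of Jiao et al. (2025), it is a $(\sigma,\delta)$-augmentation with $\sigma=1$ and $\delta=0$, and there is no distribution shift.

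## 2.2 Distribution Matching

A *reference* is a probability measure $\nu=\sum_i\alpha_i\delta_{\mathbf c_i}$ with positive weights on at most $N$ distinct unit vectors, called its parts or centers. With $X_1,X_2$ the two views and $\mathbb P_f$ the law of $f(X)$, the DM loss is

$$\mathcal L(f)=\mathbb E\|f(X_1)-f(X_2)\|^2+\lambda\,\mathcal W(\mathbb P_f,\nu).\tag{1}$$

Jiao et al. (2025) use orthonormal centers and replace $\mathbf c_i$ by $(\mathbf c_i+\epsilon U)/\|\mathbf c_i+\epsilon U\|$, where $U$ is uniform on the sphere. Their experiments take $\epsilon=10^{-3}$. We denote the resulting reference and loss by $\nu_\epsilon$ and $\mathcal L_\epsilon$.

For a reference with at least two parts and mean $\bar{\mathbf c}=\sum_i\alpha_i\mathbf c_i$, define the *spread ratio*

$$\kappa(\nu)=\frac{2\max_i\|\mathbf c_i-\bar{\mathbf c}\|^2}{\min_{i\ne j}\|\mathbf c_i-\mathbf c_j\|^2}.\tag{2}$$

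Orthonormal centers with small weights have $\kappa(\nu)$ close to $1$. Centers at pairwise distance at least $\Delta$ have $\kappa(\nu)\le 8/\Delta^2$.

**Assumption 2.** The matching weight satisfies $\lambda>4\gamma$.

## 2.3 Transfer Learning

Let $\mathrm{Err}(f)=\inf_G\mathbb P\{G(f(X))\ne Y\}$, where the infimum is over all classifiers.

An *allocation* is a nonnegative matrix $q=(q_{ki})$ with row sums $p_k$ and column sums $\alpha_i$. We write $q_k$ for its $k$-th row and call its positive entries *pieces*. A part is *pure* if it holds one piece and *mixed* otherwise. Define

$$F(q)=\sum_k\frac1{p_k}\Big\|\sum_i q_{ki}\mathbf c_i\Big\|^2,\qquad \mathrm{Imp}(q)=\sum_i\Big(\alpha_i-\max_k q_{ki}\Big).\tag{3}$$

We call $\mathrm{Imp}(q)$ the *impurity* of $q$. Let $F^*=\max_qF(q)$, and call $q$ *optimal* if $F(q)=F^*$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Given an encoder $f$, couple $(X,Y)$ with an index $I\sim\alpha$ so that $\mathbb E\|f(X)-\mathbf c_I\|=\mathcal W(\mathbb P_f,\nu)$, and let $q$ be the law of $(Y,I)$. Then*

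$$\mathcal L(f)-\inf\mathcal L\ \ge\ 2\gamma\{F^*-F(q)\}+(\lambda-4\gamma)\,\mathcal W(\mathbb P_f,\nu).\tag{4}$$

*The minimizers of $\mathcal L$ are exactly the encoders with $\mathbb P_f=\nu$ and $q$ optimal. Every optimal allocation arises in this way, and $\mathrm{Err}(f)=\mathrm{Imp}(q)$ for every minimizer.*

*Proof.* Put $\mu_k=\mathbb E\{f(X)\mid Y=k\}$ and $m_k=\mathbb E(\mathbf c_I\mid Y=k)$. The alignment term equals $2\gamma(1-\sum_kp_k\|\mu_k\|^2)$, and $F(q)=\sum_kp_k\|m_k\|^2$. Both means lie in the unit ball, so $\|\mu_k\|^2\le\|m_k\|^2+2\|\mu_k-m_k\|$. Hence

$$\mathcal L(f)\ge2\gamma\{1-F(q)\}+(\lambda-4\gamma)\mathcal W(\mathbb P_f,\nu).$$

Conversely, the classes are disjoint and atomless. Any allocation $q$ is therefore realized by an encoder with values in the centers, and this encoder has loss $2\gamma\{1-F(q)\}$. So $\inf\mathcal L=2\gamma(1-F^*)$, which gives (4) and the description of the minimizers. For a minimizer, the best classifier labels each part by a class with the largest piece there. ∎

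When the centers are affinely independent, this best classifier is an affine probe. In that case $F$ is also strictly convex on the polytope of allocations, so optimal allocations are vertices. The support of a vertex of a transportation polytope is a forest. Writing $n_i$ for the number of pieces in part $i$, every vertex therefore satisfies

$$\sum_i(n_i-1)\le K-1.\tag{5}$$

# 3 Theoretical Guarantee

## 3.1 Population Theorem

We begin with arbitrary centers.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $K\ge2$ and $\kappa>1$, and let $D=\lfloor\kappa\rfloor$.*

*(a) There is $c>0$, depending only on $\kappa$, with the following property. For every reference with between $2$ and $N$ parts and $\kappa(\nu)\le\kappa$, there are two-class proportions $p$ for which every minimizer of $\mathcal L$ satisfies*
$$\mathrm{Err}(f)\ge c\,N^{-D-1}.$$

*(b) There are $C,\Delta>0$, depending only on $K$ and $\kappa$, such that for all sufficiently large $N$ there is a reference with at most $N$ affinely independent centers, pairwise distances at least $\Delta$, and $\kappa(\nu)\le\kappa$, for which*
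$$\mathrm{Err}(f)\le C\,N^{-D-1}$$
*for all proportions $p$ on at most $K$ classes and every minimizer of $\mathcal L$.*

In particular, a reference with separation $\Delta$ has worst-case error at least $c_\Delta N^{-1-8/\Delta^2}$, whatever its weights and dimension. Superpolynomial accuracy requires the separation to tend to zero.

For the centers of DM we also determine the dependence on $K$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the centers are orthonormal, and $2\le K\le N$.*

*(a) There is an absolute constant $c>0$ such that, for any weights, some proportions $p$ on at most $K$ classes force every minimizer of $\mathcal L$ to satisfy $\mathrm{Err}(f)\ge cK^2/N^2$.*

*(b) For the triangular weights $\alpha_i=2i/\{N(N+1)\}$, $1\le i\le N$, all proportions $p$ on at most $K$ classes and every minimizer satisfy*
$$\mathrm{Err}(f)\le\frac{10K(K-1)}{N(N+1)}.$$

*(c) For the uniform weights $\alpha_i=1/N$, every minimizer satisfies $\mathrm{Err}(f)\le (K-1)/(2N)$. For some $p$, every minimizer satisfies $\mathrm{Err}(f)\ge\lfloor K/2\rfloor/(2N)$.*

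A small worst-case error $\varepsilon$ thus takes on the order of $K/\sqrt\varepsilon$ parts with triangular weights, against $K/\varepsilon$ with uniform weights. The bound in (b) is below the lower bound in (c) whenever $N\ge40K$.

The floor in (a) is caused by alignment, because the masses alone permit a much better fit. Take the geometric weights $\alpha_i=K^{-1}(1-1/K)^{i-1}$ for $i<N$, as in speed-robust scheduling, and give the remainder to part $N$. Fill each part in turn from the class with the most unassigned mass. All parts but the last are then pure, so some exactly matched encoder has error at most $(1-1/K)^{N-1}$. Theorem 2(a) shows that for large $N$ and suitable $p$, DM selects no such encoder.

The next result covers approximate minimizers, including Lipschitz maps and neural networks, and parts of positive width.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, with orthonormal centers, triangular weights and $0\le\epsilon<1$. For any encoder $f$, put $\eta=\mathcal L_\epsilon(f)-\inf\mathcal L_\epsilon+4\lambda\epsilon$, where the infimum is over all encoders. Then some linear probe on $f$ has misclassification rate at most*

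$$\frac{10K(K-1)}{N(N+1)}+(3K+\sqrt N)\sqrt{\frac\eta\gamma}+\frac{\sqrt N\,\eta}{\lambda-4\gamma}.$$

The lower bounds are stable in a more limited sense. For fixed $\nu$ and $p$, they persist in the limit $\eta\to0$ for classifiers that see only the center nearest to $f(X)$; see Section B.5. We do not claim them for probes that resolve positions inside a part of positive width.

## 3.2 Sample Theorem

Given $n_T$ independent labeled examples, let $\widehat G$ label each part by the first example that $f$ maps to it. Unseen parts are labeled arbitrarily. For orthonormal centers this is a linear probe.

**Theorem 4.** *In the setting of Theorem 2(b), let $f$ be any minimizer of $\mathcal L$, chosen independently of the labeled sample. For a fresh pair $(X,Y)$,*

$$\mathbb P\{\widehat G(f(X))\ne Y\}\le\frac{20K(K-1)}{N(N+1)}+\frac{N(N+1)}{2n_T^2}.$$

Neither term depends on the smallest class proportion, and the two balance at $N\asymp\sqrt{Kn_T}$. We prove the population results in Appendix B and Theorem 4 in Appendix C.

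# 4 Outlook

In this model, changing only the mixture weights of DM squares its worst-case error rate, and any further gain in the exponent requires a larger spread ratio. Several questions remain. Our lower bounds allow rare classes, and the optimal rates may be faster when the proportions are known to be nearly equal. We have not treated $\lambda\le4\gamma$, where minimizers need not match the reference, or augmentations with richer structure inside a class. Finally, our results concern the matched output of the encoder. Whether triangular weights also improve the backbone features of trained networks is an empirical question that we have not tested.

# A Notation List

| Symbol | Description | Reference |
|---|---|---|
| $K$, $p_k$ | bound on the number of classes, class proportions | Assumption 1 |
| $\gamma$ | probability that the views are drawn independently | Assumption 1 |
| $N$, $\mathbf c_i$, $\alpha_i$ | bound on the number of parts, centers, weights | Section 2.2 |
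| $\lambda$, $\mathcal L$ | matching weight, DM loss | Equation (1) |
| $\kappa(\nu)$ | spread ratio | Equation (2) |
| $q$, $F$, $\mathrm{Imp}$ | allocation, its value, its impurity | Equation (3) |
| $n_i$ | number of pieces in part $i$ | Equation (5) |

# B Population Theorem

By Lemma 1, Theorems 1 and 2 are statements about the impurity of optimal allocations.

## B.1 Proof of Theorem 1(a)

The idea is to follow the best position of a class as its mass shrinks. If the impurity is always tiny, this position must keep moving away from the mean of the reference, and the radius eventually stops it.

Let $v_i$ be the vectors $\mathbf c_i-\bar{\mathbf c}$, rescaled so that $\min_{i\ne j}\|v_i-v_j\|^2=2$. Then $\|v_i\|^2\le\kappa$. For $r\in(0,1/2]$ define

$$M(r)=\max\Big\{\Big\|\sum_i\pi_iv_i\Big\|^2:\ \pi\text{ is a probability vector with }r\pi_i\le\alpha_i\text{ for all }i\Big\}.$$

For proportions $(r,1-r)$ and first row $q_1=r\pi$, we have

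$$F(q)=\|\bar{\mathbf c}\|^2+\frac r{1-r}\Big\|\sum_i\pi_i(\mathbf c_i-\bar{\mathbf c})\Big\|^2.$$

Optimal allocations therefore correspond to maximizers in $M(r)$. The function $M$ is nonincreasing, takes values in $[0,\kappa]$, and satisfies

$$M(s)\ge\|v_j\|^2\quad\text{whenever }s\le\alpha_j.\tag{6}$$

Choose $\tau\in(0,1/2)$ so small that $\xi=\{\tau+\tau\log(1/\tau)\}^{1/2}$ satisfies $(D+1)(1-4\xi)>\kappa$. Then $\tau\le\xi<1/4$. Put

$$\theta=\frac{\tau}{3\kappa}\,e^{-2\kappa/\tau-2}.$$

**Lemma 2.** *Let $r_0\le1/2$. Suppose that for every $r\le r_0$, some optimal allocation for $(r,1-r)$ has impurity less than $\theta r_0/N$. Then for $d=1$ or $d=2$,*

$$M(\theta r_0/N^d)\ge M(r_0)+d-4\xi.$$

*Proof.* We first choose a mass $r$ at which $M$ is flat and which is far from all the weights. We use the one-dimensional Hardy–Littlewood inequality: for a finite measure $\mu$, the points that lie in some interval $J$ with $\mu(J)>\tau|J|$ form a set of Lebesgue measure at most $2\mu(\mathbb R)/\tau$.

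Apply it to the Stieltjes measure of the nondecreasing function $t\mapsto M(r_0e^{-t})$, $t\ge0$, which has mass at most $\kappa$. Exclude also all $t$ within $1/(2N)$ of some $\log(r_0/\alpha_i)$, a set of measure at most $1$. Some $t\in[0,2\kappa/\tau+2]$ remains. The corresponding $r=r_0e^{-t}$ satisfies $r\tau/(3\kappa)\ge\theta r_0$ and

$$M(s)\le M(r)+\tau\log(r/s)\ \text{ for all }s\le r,\qquad |r-\alpha_i|\ge\frac r{3N}\ \text{ for all }i.\tag{7}$$

Let $\pi$ be a maximizer at $r$ with impurity less than $\theta r_0/N$. Put $m=\sum_j\pi_jv_j$, and let $\pi_i$ be the largest coordinate of $\pi$. Note that $\|m\|^2=M(r)\ge M(r_0)$.

*Case 1: $\pi_i\le\tau$.* We have

$$\sum_j\pi_j\|v_j\|^2=\|m\|^2+\frac12\sum_{j,l}\pi_j\pi_l\|v_j-v_l\|^2\ge M(r)+1-\tau.$$

The indices with $\pi_j<\tau/(\kappa N)$ contribute at most $\tau$ to the left side. Hence some $j$ with $\pi_j\ge\tau/(\kappa N)$ has $\|v_j\|^2\ge M(r)+1-2\tau$. Since $\alpha_j\ge r\pi_j\ge\theta r_0/N$, (6) gives the claim with $d=1$.

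*Case 2: $\pi_i>\tau$.* Suppose $\alpha_i>r$. Then part $i$ holds mass at least $r\tau$ of the first class and at least $r/(3N)$ of the second. Both are at least $\theta r_0/N$, which contradicts the choice of $\pi$. So (7) gives $r\pi_i\le\alpha_i\le r-r/(3N)$, and some $j\ne i$ has $\pi_j\ge1/(3N^2)$.

Take any $l$ with $\pi_l>0$, and remove a small mass $\delta$ from coordinate $l$. The renormalized vector is feasible at $r(1-\delta)$ and has mean $m+\frac\delta{1-\delta}(m-v_l)$. Letting $\delta\downarrow0$ in (7) gives $2\langle m,m-v_l\rangle\le\tau$. Equivalently,

$$\|v_l\|^2\ge M(r)+\|v_l-m\|^2-\tau.\tag{8}$$

By (6) and (7), $\|v_i\|^2\le M(\tau r)\le M(r)+\tau\log(1/\tau)$. So (8) with $l=i$ gives $\|v_i-m\|\le\xi$, and therefore $\|v_j-m\|\ge\sqrt2-\xi$. Now (8) with $l=j$ gives $\|v_j\|^2\ge M(r)+2-4\xi$. Since $\alpha_j\ge r/(3N^2)\ge\theta r_0/N^2$, (6) gives the claim with $d=2$. ∎

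Put $s_j=\frac12(\theta/N)^j$. Suppose that for every $r\le1/2$ some optimal allocation has impurity less than $s_{D+1}$. Then Lemma 2 applies with $r_0=s_j$ for each $j\le D$. By monotonicity of $M$, it shows that the inequality

$$M(s_j)\ge j(1-4\xi)$$

for such a $j$ implies the same inequality for $j+1$ or $j+2$. The inequality holds for $j=0$, so it holds for some $j\ge D+1$. This contradicts $M\le\kappa$, and proves Theorem 1(a) with $c=\theta^{D+1}/2$. ∎

## B.2 An Exchange Lemma and Theorem 2(b), (c)

**Lemma 3.** *Let parts $j=1,\dots,J$ have capacities $\min(j,B)$, where $B\le J$ is a positive integer. Let $q$ be a nonnegative matrix with at most $K$ rows, these column sums, and at most $K-1$ mixed parts. Suppose the second largest piece $y$ of some part is at least $5K$. Then there is a nonnegative $q'$ with the same row and column sums such that $\|q'_k\|^2\ge\|q_k\|^2$ for every $k$, and $\|q'_k\|^2\ge\|q_k\|^2+2y^2/25$ for some $k$.*

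*Proof.* Let $a$ be the capacity of the given part, and let $x=a-y\ge y$ be the total mass of its other pieces. Put $t=\lceil3y/5\rceil$. We identify each integer $z\in[y,a)$ with the unique part of capacity $z$.

*Finding a chain.* Call $z$ *blocked* if it is mixed, or if it is the smallest pure part of its class in $[y,a)$. At most $2K-1$ integers are blocked. For unblocked $z$, let $\mathrm{pr}(z)\in[y,z)$ be the next smaller pure part of the same class. The map $\mathrm{pr}$ is injective.

Start from an integer $z_0\in[x,a-t]$ and iterate as follows. If $z_j$ is blocked, the chain fails. Otherwise put $u_j=\mathrm{pr}(z_j)$. If $u_j<y+t$, the chain succeeds. If not, continue from $z_{j+1}=u_j-t\ge y$.

Since $y-t>2y/5-1\ge2K-1$, there are at least $2K$ starting points. Every later $z_j$ is below $a-2t<x$, so it is not a starting point. The map $z\mapsto\mathrm{pr}(z)-t$ is injective, so different starting points give disjoint sequences $(z_j)$. At most $2K-1$ of them can fail. Fix a successful chain

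$$a>z_0>u_0>z_1>\dots>z_n>u_n,\qquad y\le u_n<y+t,$$

and let $k_j$ be the class that owns $z_j$ and $u_j$.

*The exchange.* Empty the given part and the parts of the chain, and refill them as follows.

1. The given part receives mass $z_0+t$ of class $k_0$.
2. Part $z_0$ receives, intact, the pieces of total mass $x$.
3. For $j<n$, part $u_j$ is filled by class $k_{j+1}$, and part $z_{j+1}$ is filled by class $k_j$.
4. Part $u_n$ receives the piece $y$, intact, and mass $u_n-y$ of class $k_n$.
5. The room left in steps 1 and 2, which totals $y-t$, is filled by class $k_n$.

For $j<n$, the pieces $(z_j,u_j)$ of class $k_j$ become $(z_j+t,u_j-t)$. This preserves their sum and increases their sum of squares. The pieces $(z_n,u_n)$ of class $k_n$ become $z_n+t$, $u_n-y$, and further pieces of total mass $y-t$. This also preserves their sum, and their sum of squares grows by at least

$$2z_nt+t^2-2u_ny+y^2\ \ge\ t^2+y^2-2u_n(y-t)\ \ge\ 3t^2-y^2\ \ge\ \frac{2y^2}{25}.$$

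If a class occurs several times in the chain, its gains add. If two pieces of one class land in the same part, merging them only increases the sum of squares. ∎

*Proof of Theorem 2(b).* Here $F(q)=\sum_k\|q_k\|^2/p_k$. Measure mass in units of $h=2/\{N(N+1)\}$ and apply Lemma 3 with $B=J=N$. In an optimal allocation, the second largest piece of every mixed part must be below $5Kh$. By (5),

$$\mathrm{Imp}(q)\le5Kh\sum_i(n_i-1)\le5K(K-1)h.\qquad∎$$

*Proof of Theorem 2(c).* Part $i$ contributes at most $(1-1/n_i)/N\le(n_i-1)/(2N)$ to the impurity, so (5) gives the upper bound.

For the lower bound, take $2\lfloor K/2\rfloor$ classes whose proportions are odd multiples of $1/(2N)$. Any labeling of the parts predicts each class with a probability that is a multiple of $1/N$. Its error is at least the total variation distance between the predicted and true proportions, which is at least $\lfloor K/2\rfloor/(2N)$. ∎

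## B.3 Proof of Theorem 1(b)

We build a tree with about $N^D$ leaves and show that optimal allocations are mixed on only boundedly many branches. The other branches can then be collapsed to single points.

**The full tree.** Put $m=2K^2$, $T=1+m+\dots+m^{D-1}$ and $B=\lfloor N/(2T)\rfloor$. Take $N$ large enough that $B\ge m$ and $1+1/B\le\kappa$.

Consider a rooted tree of depth $D$ in which every non-leaf node has $2B$ children. The root has weight $1$. A node of depth less than $D-1$ divides its weight equally among its children. A node of depth $D-1$ divides it in proportion to $\min(j,B)$, $j=1,\dots,2B$. The leaves thus have weights $h\min(j,B)$, where

$$h\le(2B)^{1-D}B^{-2}\le B^{-D-1}.$$

Give the non-root nodes orthonormal vectors $\mathbf e_u$. For a leaf $v$, let $\mathbf b_v$ be the sum of the $\mathbf e_u$ along the path from the root to $v$. For any other node, let $\mathbf b_v$ be the weighted mean of these vectors over the leaves below it.

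For an allocation $q$ to the leaves, let $q_{ku}$ be the mass of class $k$ at or below $u$. With centers $\mathbf b_v$, the objective in (3) becomes

$$\Phi(q)=\sum_k\frac1{p_k}\sum_{u\ne\mathrm{root}}q_{ku}^2.$$

A node is *mixed* if at least two classes have $q_{ku}>0$, and *pure* otherwise.

**Lemma 4.** *In any maximizer of $\Phi$, every node has at most $m$ mixed children.*

*Proof.* Since $\Phi$ is strictly convex, (5) holds for the leaves. This settles nodes of depth $D-1$.

Let $v$ have depth at most $D-2$, and assume the claim for its children. These children have equal weights and identical subtrees. The moves below take place under $v$, so they do not change the terms of $\Phi$ for $v$ or its ancestors. Call a grandchild of $v$ *large* if its weight is maximal among the grandchildren. Each child has more than $B\ge m$ large children, so it has a pure one.

*Step 1.* Suppose two children $u,u'$ each have pure large children of both classes $k\ne k'$. We can swap a $k$-child of $u$ with a $k'$-child of $u'$, or a $k'$-child of $u$ with a $k$-child of $u'$. Either swap only permutes the deeper terms of $\Phi$. The two swaps move the class masses at $u,u'$ in opposite directions, so by strict convexity one of them increases $\Phi$. This is impossible.

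Hence at most $\binom K2$ children of $v$ have pure large children of two different classes. Set these aside. If $v$ has depth $D-2$, also set aside the at most $K-1$ children that contain a mixed leaf.

*Step 2.* In each remaining mixed child, all pure large children belong to one class, which we call the *host*. The other classes present are *guests*. Suppose two such children $u,u'$ have the same host and a common guest. Let $g,g'$ be their total guest masses.

We move all guest mass from $u'$ into $u$, in exchange for host mass. In the terms for $u$ and $u'$, the host's sum of squares grows by $2gg'$, no guest loses, and the common guest gains strictly. It remains to carry out the move at the deeper levels.

If $v$ has depth less than $D-2$, all grandchildren are large, so the guests of $u'$ lie in its at most $m$ mixed children. Swap these with pure children of $u$, of which there are at least $2B-m\ge m$. The deeper terms are only permuted.

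If $v$ has depth $D-2$, measure mass in units of $h$. All leaves of $u$ and $u'$ are pure, and the guests occupy index sets $S,S'\subseteq\{1,\dots,B-1\}$. Thus $g\ge|S|$ and $g'=\sum_{i\in S'}i$. For $i\in S'$, take the leaf of $u$ with the $i$-th smallest index outside $S$. It belongs to the host, and its capacity $s$ satisfies $i\le s\le i+|S|$. Exchange the content of leaf $i$ of $u'$ with host mass $i$ from this leaf. The guest piece stays intact, and the host's sum of squares over the leaves changes by

$$i^2+(s-i)^2-s^2=-2i(s-i)\ge-2ig.$$

Summing over $i\in S'$, the host loses at most $2gg'$.

In both cases $\Phi$ increases strictly, a contradiction. So each ordered pair of host and guest occurs in at most one remaining child. The number of mixed children is therefore at most $\binom K2+(K-1)+K(K-1)\le m$. ∎

**Pruning.** Declare the root *open*. For each open node of depth less than $D-1$, declare its first $m$ children open and its other children *terminal*. All children of open nodes of depth $D-1$ are terminal. There are $T$ open nodes and at most $2BT\le N$ terminal nodes. The pruned reference places the weight of each terminal node $v$ at $\mathbf b_v$.

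Extend an allocation on the terminal nodes to the leaves by dividing each piece in proportion to the leaf weights. This preserves every class mean, so the value of $F$ equals the value of $\Phi$ on the extension.

Conversely, take a maximizer of $\Phi$. By Lemma 4 we can permute identical sibling subtrees, from the top down, until every mixed non-leaf node is open. The result is the extension of an allocation on the terminal nodes. The two problems therefore have the same maximum, and every optimal allocation for the pruned reference extends to a maximizer of $\Phi$.

Fix such an allocation. A mixed terminal node of depth less than $D$ would produce at least $2B$ mixed leaves, contradicting (5). So all impurity comes from leaves. Rearranging the leaves under one node of depth $D-1$, with its class totals fixed, changes only the leaf terms of $\Phi$. By Lemma 3, the second largest piece of each mixed leaf is therefore below $5Kh$. Now (5) gives

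$$\mathrm{Imp}(q)\le5K(K-1)B^{-D-1}\le CN^{-D-1}.$$

**Geometry.** For terminal nodes $v,v'$, the inner product $\langle\mathbf b_v,\mathbf e_{v'}\rangle$ is $1$ if $v=v'$ and $0$ otherwise. The terminal points are thus affinely independent, and their squared distances are at least $2$.

Let $\bar{\mathbf b}=\sum_u\alpha_u\mathbf e_u$ be their mean, where $\alpha_u$ is the weight of $u$. For a leaf $v$, each level $\ell<D$ contributes $1-(2B)^{-\ell}$ to $\|\mathbf b_v-\bar{\mathbf b}\|^2$. Level $D$ contributes at most $1+Bh$. The total is at most $D$ if $D\ge2$, and at most $1+1/B$ if $D=1$. By convexity the same bound holds at every terminal node, so the spread ratio is at most $\kappa$.

It remains to place the points on the unit sphere. The value $\rho_\ell=\|\mathbf b_v\|^2\in[0,D]$ depends only on the depth $\ell=|v|$. Put

$$\mathbf o=\frac12\sum_{u\text{ open},\ u\ne\mathrm{root}}(\rho_{|u|+1}-\rho_{|u|})\,\mathbf e_u.$$

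For a terminal node $v$, only its proper ancestors contribute to $\langle\mathbf o,\mathbf b_v\rangle$, so $2\langle\mathbf o,\mathbf b_v\rangle=\rho_{|v|}-\rho_1$. Hence

$$\|\mathbf b_v-\mathbf o\|^2=\rho_1+\|\mathbf o\|^2=:R^2\le D+TD^2$$

for every terminal $v$.

Take $\mathbf c_v=(\mathbf b_v-\mathbf o)/R$. These unit vectors span at most $N$ dimensions, and their separation is at least $\Delta=\{2/(D+TD^2)\}^{1/2}$. Translating the centers changes $F$ by a constant, and rescaling them multiplies it by a positive constant. The optimal allocations, the spread ratio and affine independence are therefore unchanged. ∎

## B.4 Proof of Theorem 2(a)

We use one large class and $n$ rare classes whose common mass is close to few of the weights.

**Lemma 5.** *Let the centers be orthonormal. Let $n\ge1$, $0<g\le r/2$ and $(n+1)r\le1/2$. Suppose that*

1. *at most $n/4$ weights lie in $(r-g,r+g)$;*
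2. *$n$ pieces of mass $r$ can be packed, unsplit, into parts of weight at most $A$;*
3. *$8r(A-r)\le g$.*

*Then every optimal allocation for the proportions $(r,\dots,r,1-nr)$ has impurity at least $ng/8$.*

*Proof.* Let $q$ be optimal and put $P=1-nr$. For each rare class let $\delta_k=r-\|q_k\|^2/r\ge0$, and put $\delta=\sum_k\delta_k$. Let $r_i\le\alpha_i$ be the total rare mass in part $i$. We have $(\alpha_i-r_i)^2\le\alpha_i^2-r_i^2$ and $\sum_ir_i^2\ge nr^2-r\delta$. Hence

$$F(q)\le nr-\delta+\frac{\|\alpha\|^2-nr^2+r\delta}{P}.$$

The packing in condition 2 has value at least $nr+(\|\alpha\|^2-2Anr+nr^2)/P$. Comparing the two values gives

$$\delta\le\frac{2nr(A-r)}{P-r}\le\frac{ng}2.$$

So at least $n/2$ rare classes have $\delta_k<g$. The largest piece of such a class is at least $\|q_k\|^2/r>r-g\ge g$. Call the part that holds this piece its *home*.

Label every part by a class with the largest piece there. By condition 1, at most $n/4$ of our classes label their own home and have a home of weight below $r+g$. At least $n/4$ classes remain, and each is of one of two kinds.

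- It does not label its home. Then its largest piece, of mass at least $g$, is misclassified.
- It labels its home, which has weight at least $r+g$. Then that home contains misclassified mass at least $g$.

The contributions within each kind are disjoint, and one kind has at least $n/8$ members. ∎

To prove Theorem 2(a), let $A=\max_i\alpha_i$ and consider three cases.

*Case 1: $A\le(K-1)/(160N)$.* Put $n=K-1$. Divide $[1/(4N),1/(2N)]$ into $J=\lceil4N/n\rceil\le5N/n$ equal intervals. One of them has at most $n/4$ weights in its interior $(r-g,r+g)$, where $g=1/(8NJ)\ge n/(40N^2)$.

We have $g\le r/2$ and $(n+1)r\le1/2$. Condition 2 holds because $\sum_i\lfloor\alpha_i/r\rfloor\ge1/r-N\ge n$. Condition 3 holds because $8rA\le n/(40N^2)$. Lemma 5 gives impurity at least $(K-1)^2/(320N^2)$.

*Case 2: $(K-1)/(160N)<A\le1/8$.* Let $G$ be the largest gap between consecutive elements of the set consisting of $0$ and the weights, and let $a$ be its upper endpoint. Listing the weights from the largest downward gives

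$$1\ge\sum_{j\ge0}(A-jG)_+\ge\frac{A^2}{2G}.$$

Apply Lemma 5 with $n=1$, $g=G/3$, $r=a-g$, and $a$ in place of $A$. The window $(a-2g,a)$ contains no weight, and $2g\le r\le1/8$, so all conditions hold. The impurity is at least $G/24\ge A^2/48$, which is at least a constant times $K^2/N^2$.

*Case 3: $A>1/8$.* If $K\ge16$, sixteen equal classes force impurity at least $1/16$ in the heaviest part. If $A\ge3/4$, two equal classes force impurity at least $1/4$. Otherwise $K<16$ and

$$\kappa(\nu)=\max_i\,(1-2\alpha_i+\|\alpha\|^2)\le1+A\le7/4.$$

Theorem 1(a) then gives impurity at least $cN^{-2}\ge cK^2/(256N^2)$. ∎

## B.5 Proof of Theorem 3

Since $\mathcal W(\nu_\epsilon,\nu)\le2\epsilon$, we have $\mathcal L(f)-\inf\mathcal L\le\eta$. With $I$ and $q$ as in Lemma 1, (4) gives

$$F^*-F(q)\le\frac\eta{2\gamma},\qquad\mathbb E\|f(X)-\mathbf c_I\|\le\frac\eta{\lambda-4\gamma}.\tag{9}$$

Write $q=\mathbb EV$, where $V$ is a random vertex of the polytope of allocations. As $F$ is a positive quadratic form,

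$$\mathbb E\{F^*-F(V)\}+\mathbb EF(V-q)=F^*-F(q)\le\frac\eta{2\gamma}.$$

Let $h=2/\{N(N+1)\}$. By Lemma 3 and $1/p_k\ge1$, the second largest piece of any mixed part of $V$ is at most $5Kh+[25\{F^*-F(V)\}/2]^{1/2}$. Equation (5) and Jensen's inequality give

$$\mathbb E\,\mathrm{Imp}(V)\le5K(K-1)h+3K\sqrt{\eta/\gamma}.$$

The function $\mathrm{Imp}$ is $1$-Lipschitz in the entrywise $\ell_1$ norm, and Cauchy–Schwarz gives $\|V-q\|_1\le\{NF(V-q)\}^{1/2}$. Hence

$$\mathrm{Imp}(q)\le5K(K-1)h+(3K+\sqrt N)\sqrt{\eta/\gamma}.$$

Let $\ell(i)$ be a class with the largest piece of $q$ in part $i$, and use the probe with rows $W_k=\sum_{i:\ell(i)=k}\mathbf c_i$. For $k\ne\ell(i)$,

$$\langle W_{\ell(i)}-W_k,z\rangle\ge1-\sqrt N\,\|z-\mathbf c_i\|.$$

The probe therefore predicts $\ell(I)$ unless $\|f(X)-\mathbf c_I\|\ge N^{-1/2}$. Since $\mathbb P\{\ell(I)\ne Y\}=\mathrm{Imp}(q)$, Markov's inequality and (9) complete the proof. ∎

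The bounds in (9) hold for every reference. Fix $\nu$ and $p$, and let $\eta\to0$. The center nearest to $f(X)$ equals $\mathbf c_I$ with probability tending to one, and every limit point of $q$ is optimal. Continuity of $\mathrm{Imp}$ then gives the stability statement made after Theorem 3.

# C Sample Theorem

*Proof of Theorem 4.* Condition on the test point lying in part $i$ and on the labeled sample meeting that part. The test label and the first sample label in the part are then independent, each with law $(q_{ki}/\alpha_i)_k$. They disagree with probability

$$1-\sum_k(q_{ki}/\alpha_i)^2\le2\Big(1-\max_kq_{ki}/\alpha_i\Big).$$

The parts met by the sample thus contribute at most $2\,\mathrm{Imp}(q)$ to the error, and Theorem 2(b) bounds this quantity. With $h=2/\{N(N+1)\}$, the probability that the test point lies in an unseen part is

$$\sum_i\alpha_i(1-\alpha_i)^{n_T}\le h\sum_{i\ge1}ie^{-n_Thi}=\frac h{4\sinh^2(n_Th/2)}\le\frac1{n_T^2h}.$$

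Adding the two contributions proves the theorem. ∎
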